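# Context-Based Dynamic Pricing with Non-Crossing Demand Curves: When Pricing Is as Easy as Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Simchi-Levi and Wang showed that under the demand model $bp+g(x)$, the context enters the regret only through the regression rate $T^{\frac{d}{d+2\beta}}$. We identify the property of demand behind this phenomenon. We consider smooth demand curves whose revenue has a unique, interior and strongly curved maximum. For a family of such curves, we prove that every finite model class $\mathcal H$ built from the family admits regret $\mathcal O(\log|\mathcal H|)$ if and only if the curves do not cross at optimal prices, in a Lipschitz sense.

For a single product, the seller does not need to know the family. Under this condition, a polynomial-time reduction turns any online demand forecaster with a known high-probability bound $\mathcal E$ on its cumulative squared error into a policy with regret $\mathcal O(\mathcal E+T^{3/5})$. The contexts may be adversarial, and the term $T^{3/5}$ is unavoidable.

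We then consider $m$ products with demand $F(p,g(x))$, where $F$ is $k$th-order smooth with $k\ge2$, $g$ is $\beta$-Hölder on $[0,1]^d$, and both are unknown. If $g$ has $n\le\min\{m,d\}$ components that demand at optimal prices identifies in a Lipschitz sense, the minimax regret is $\Theta\big(T^{\frac{n+2k-2}{n+4k-4}}\vee T^{\frac{d}{d+2\beta}}\big)$.

## 1 Introduction

A seller with contextual data faces two tasks. Forecasting asks how much will be sold at the posted price, and each observation of sales helps to answer it. Pricing asks how much would be sold at other prices, which normally requires costly experiments. When demand is a general Lipschitz function of the price and a $d$-dimensional context, experiments are needed throughout the context space. The optimal regret is then $\widetilde\Theta(T^{\frac{d+2}{d+4}})$, even for locally concave revenue [8].

Bu, Simchi-Levi and Wang [5] found that the partially linear model $bp+g(x)$ is much easier. For Lipschitz $g$ its optimal regret is $\widetilde\Theta(\sqrt T\vee T^{\frac d{d+2}})$, and the second term is just the cost of forecasting. They attribute the gain to the separation of price and context. This raises two questions. For which demand models is pricing as easy as forecasting? Must the seller know the form of the model to benefit?

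Formally, a seller offers $m$ products over $T$ periods. In period $t$ she observes a context $x_t$ from an arbitrary set $\mathcal X$, which an adversary may choose based on the past. She posts $p_t\in\mathcal P=[\underline p,\overline p]^m$, where $\underline p>0$, and observes
$$D_t=\mu(p_t,x_t)+\varepsilon_t\in\mathbb R^m .$$
Conditionally on everything that precedes it, the noise satisfies $\mathbb E[e^{v^\top\varepsilon_t}]\le e^{\sigma^2\|v\|^2/2}$ for all $v$, where $\sigma>0$. Binary purchases are a special case.

Each context induces a *demand curve* $f=\mu(\cdot,x)$, and $\mathcal M$ denotes a family containing all these curves. For a curve $f$, we write $r_f(p)=p^\top f(p)$ for its revenue, $p_f^*$ for its optimal price, and $\ell_f(p)=r_f(p_f^*)-r_f(p)$ for its loss. A subscript $t$ refers to the curve $f_t=\mu(\cdot,x_t)$. The regret of a policy is $\mathbb E\sum_{t\le T}\ell_t(p_t)$.

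A *forecaster* sees the history and $x_t$, and outputs a function $\hat\mu_t$ of the price. Its error at price $p$ is $e_t(p)=\|\hat\mu_t(p)-f_t(p)\|$. We judge it only at the posted price $p_t$, so the price sensitivity that it reports may be entirely wrong.

### 1.1 Main results

All results assume smooth curves with a unique, interior and strongly curved revenue maximum (Assumption 1). The notation $\mathcal O,\Omega,\Theta$ hides constants, and a tilde also hides logarithmic factors. Lower bounds use i.i.d. contexts and, unless stated otherwise, Gaussian noise.

**An exact characterization.** Consider the condition
$$\|p_f^*-p_{f'}^*\|\le K\,\|f(p_f^*)-f'(p_f^*)\|\qquad\text{for all }f,f'\in\mathcal M. \tag{1}$$
If $\mathcal M$ is known and (1) holds, the regret is at most a constant times the cumulative squared error of any forecaster that is Lipschitz in the price (Theorem 1). If (1) fails for every $K$, the regret can exceed the cost of forecasting by an arbitrarily large factor (Theorem 2). This characterizes the easy families for any number of products (Corollary 1).

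**Learning without knowing the family.** For $m=1$ and an unknown family satisfying (1), we obtain regret $\mathcal O(\mathcal E+T^{3/5})$ from any forecaster with a known high-probability error bound $\mathcal E$ (Theorem 3). No functional form is assumed, and the family may be infinite-dimensional.

In particular, imposing (1) on the nonparametric model with $\beta$-Hölder dependence on the context, $\beta\le1$, gives the optimal regret $\widetilde\Theta(T^{3/5}\vee T^{\frac d{d+2\beta}})$. For $d\ge3\beta$ this is the rate of [5], obtained without linearity or separability.

**Statistical complexity with latent factors.** Let demand be $F(p,g(x))$, with $F$ smooth of order $k\ge2$ and $g$ $\beta$-Hölder for any $\beta>0$. Suppose that $g$ has $n\le\min\{m,d\}$ components, identified at optimal prices (Assumption 4). The minimax regret is $\Theta(T^{\frac{n+2k-2}{n+4k-4}}\vee T^{\frac d{d+2\beta}})$, with no logarithmic gap (Theorems 4 and 5).

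Suppose instead that, to first order, some factor direction moves the optimal price but not the demand at that price. Then the regret is $\Omega(T^{\frac{d+2\beta}{d+4\beta}})$, even for known $F$ (Theorem 6).

### 1.2 Related work

**Context-based dynamic pricing.** Our starting points are [5] and [8]. The journal version [6] of [5] treats separable demand $f(p)+g(x)$. Pricing with random shocks is due to [18].

A parallel literature studies valuation models, where the purchase probability is $\bar F(p-g(x))$ for an unknown tail function $\bar F$. With strongly unimodal revenue, Wang and Chen [21] obtain the rate $T^{3/5}$ for linear $g$ and twice-smooth $\bar F$. Nonparametric $g$ is considered in [9].

The strongest bounds we know for general smoothness are those of Fan et al. [10], who introduced the exponent $\frac{2k-1}{4k-3}$ and proved it optimal. They estimate $g$ from separate randomized prices, which costs $\sqrt{dT}$ for linear $g$ and $T^{\frac{d+2\beta}{d+4\beta}}$ for Hölder $g$. A special case of Theorem 4 lowers these costs to $d\log T$ and $T^{\frac d{d+2\beta}}$. Faster rates under feature diversity appear in [7]. Multimodal revenue, treated in [15] and in the second model of [5], is outside our scope.

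**Uninformative prices.** Crossing demand curves are a classical cause of incomplete learning [17]. Without contexts, Broder and Rusmevichientong [4] obtain logarithmic regret for known parametric families that are well separated at all prices. They also give a $\sqrt T$ lower bound for a family with an uninformative price.

Slivkins, Xu and Zuo [19] characterize the success of the greedy algorithm on known finite reward structures by *self-identifiability*. Condition (1) is a quantitative counterpart of their notion. In Sections 3 and 4, however, only the true family satisfies it. Curves from different candidate families do cross, so experiments remain necessary.

**Reductions to regression.** Foster and Rakhlin [12] reduce contextual bandits to online regression, with regret of order $\sqrt{T\mathcal E}$ for a fixed number of actions. The per-period inequality behind Theorem 1 bounds a decision-estimation coefficient in the sense of [13]. Constructions with rare exceptional contexts, as in Theorem 2, are used in [14].

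Our main algorithm borrows stationary distributions from swap-regret minimization [2], one-point gradient estimates from [11], and tree-structured experts from [22, 23].

Table 1: Regret bounds, up to logarithmic factors. Every row assumes a curved revenue maximum.

| Paper | Demand model | Upper bound | Lower bound |
|---|---|---|---|
| [8] | Lipschitz $\mu(p,x)$ | $T^{\frac{d+2}{d+4}}$ | matching |
| [5] | $bp+g(x)$, $\beta\le1$ | $\sqrt T\vee T^{\frac d{d+2\beta}}$ | matching |
| [10] | $\bar F(p-g(x))$, Hölder $g$, density condition | $T^{\frac{2k-1}{4k-3}}\vee T^{\frac{d+2\beta}{d+4\beta}}$ | first term, for discrete contexts |
| Sec. 2 | known family with (1), finite class $\mathcal H$ | $\log\lvert\mathcal H\rvert$ | (1) is necessary |
| Sec. 3 | Hölder $\mu(p,x)$ with (1), $m=1$, $\beta\le1$ | $T^{3/5}\vee T^{\frac d{d+2\beta}}$ | matching |
| Sec. 4 | $F(p,g(x))$, $n$ identified factors | $T^{\frac{n+2k-2}{n+4k-4}}\vee T^{\frac d{d+2\beta}}$ | matching for $n\le d$ |

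## 2 Dynamic Pricing with a Known Family of Curves

In this section the seller knows $\mathcal M$, but not which curve belongs to which context. The following assumption is used throughout the paper.

**Assumption 1.** *For some $L\ge1$, every $f\in\mathcal M$ satisfies:*

- *(a) $\|f\|\le L$ and $\|Df\|\le L$, and both $Df$ and $\nabla r_f$ are $L$-Lipschitz.*
- *(b) $p_f^*$ is at distance at least $1/L$ from the boundary of $\mathcal P$, and $\ell_f(p)\ge\|p-p_f^*\|^2/L$ on $\mathcal P$.*
- *(c) $\nabla r_f(p)^\top(p_f^*-p)\ge\|p-p_f^*\|^2/L$ whenever $\|p-p_f^*\|\le1/L$.*

Parts (b) and (c) are a uniform version of the strong unimodality and local concavity used in [10, 21]. Revenue may have other local maxima.

**Assumption 2 (No crossing at optimal prices).** *Inequality (1) holds for some $K\ge1$.*

The curves $bp+u$ with a common slope $b$ satisfy (1), and so do much larger families. For $m=1$, take all revenue functions $v-c(p)(p-\Pi(v))^2$. Here $\Pi$ is fixed with a small Lipschitz constant, while both the level $v$ and the smooth function $c$ vary, with $c$ between two positive constants. Such curves may cross repeatedly away from their optimal prices.

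The seller knows $L$, $K$ and $\sigma$. Unless stated otherwise, constants depend only on these, on $m$ and on $\mathcal P$. Forecasts take values in $[-L,L]^m$.

Write $z_f(p)=(p,f(p))$ and $\hat z_t(p)=(p,\hat\mu_t(p))$. The *optimal locus* is the set of optimal price-quantity pairs,
$$S=\{z_f(p_f^*):f\in\mathcal M\}.$$
With $K_1=1+2KL$, the two assumptions imply (Appendix A)
$$K_1^{-1}\|p-p_f^*\|\ \le\ \operatorname{dist}(z_f(p),S)\ \le\ 2L\|p-p_f^*\|. \tag{2}$$
So the level of demand at a price reveals how good that price is, without any knowledge of the slope.

---
**Algorithm 1: Pricing on the Optimal Locus**

In each period $t$:

1. Find $y_t\in\mathcal P$ minimizing $\operatorname{dist}(\hat z_t(y),S)$, and let $\delta_t$ be the minimum.
2. With probability $1/2$, post $y_t$. Otherwise post a uniformly random point of $\mathcal P$ within distance $3K_1\delta_t$ of $y_t$.
---

**Theorem 1.** *Under Assumptions 1 and 2, if every forecast $\hat\mu_t$ is $L$-Lipschitz, the regret of Algorithm 1 is $\mathcal O\big(\mathbb E\sum_{t\le T}e_t(p_t)^2\big)$.*

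We next show that any violation of (1) is costly.

**Theorem 2.** *Let $f_0,f_1$ satisfy Assumption 1, with $\delta=\|p^*_{f_0}-p^*_{f_1}\|>0$. Let $B,J$ be positive integers such that*
$$\|f_0(p^*_{f_0})-f_1(p^*_{f_0})\|^2\le\delta^2/B,\qquad T\ge JB\lceil B/\delta^2\rceil .$$
*There is a class of $(B+1)^J$ demand functions, using only the curves $f_0$ and $f_1$, on which every policy has worst-case regret at least $cJB$. The constant $c>0$ depends only on $L,\sigma,m$ and $\mathcal P$.*

Forecasting over this class costs only $\mathcal O(J\log(B+1))$. If the curves cross exactly at $p^*_{f_0}$, then $B$ is unrestricted, and the bound becomes $\Omega(\delta\sqrt{JT})$ for large $T/J$.

**Corollary 1.** *For a family $\mathcal M$ satisfying Assumption 1, the following are equivalent.*

1. *Assumption 2 holds.*
2. *There is a constant $C$ such that, for every horizon, every context set and every finite class $\mathcal H$ of demand functions with curves in $\mathcal M$, the minimax regret over $\mathcal H$ is at most $C\log|\mathcal H|$.*
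3. *The same holds with the bound $C\log|\mathcal H|+\varphi(T)$, for some $\varphi(T)=o(T)$ independent of $\mathcal H$.*

The proofs are in Appendices A and B.

## 3 Dynamic Pricing with an Unknown Family of Curves

Knowing $S$ is a strong requirement: in the model $bp+g(x)$ it amounts to knowing $b$. We now give the seller only the constants of Section 2 and a forecaster.

**Definition 1.** A forecaster is *$(\mathcal E,\theta)$-accurate* if, under every policy, with probability at least $1-1/T$,
$$\sum_{t\le\tau}e_t(p_t)^2\le\mathcal E+\theta\sum_{t\le\tau}\ell_t(p_t)\qquad\text{for all }\tau\le T. \tag{3}$$

The case $\theta=0$ is the usual guarantee of online regression. A small positive $\theta$ lets the forecaster be cruder at poor prices. We require no continuity of $\hat\mu_t$.

Fix a cube $\mathcal Z\supseteq\mathcal P\times[-L,L]^m$. Algorithm 2 uses a finite set $\mathcal A$ of *correction rules*, each mapping $\mathcal Z$ to the ball of radius $1/(8L)$ in $\mathbb R^m$. A rule reads a price-quantity pair and suggests a price change. Appendix C specifies $\mathcal A$, its prior, the constants $\epsilon,\rho$, and the learning rate $\eta=\Theta(h^2)$.

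---
**Algorithm 2: Pricing with Virtual Probes**

**Input:** forecaster, shock size $h$, audit budget $N$.

**Initialization:**

- Let $\mathcal P_h=\mathcal P\cap h\mathbb Z^m$.
- Let $\mathcal P_0$ be the points of $\mathcal P\cap\lceil\epsilon/h\rceil h\mathbb Z^m$ at distance at least $1/(2L)$ from the boundary.
- Partition $\mathcal Z$ into a constant number of cells of diameter at most $\epsilon$, each with a counter set to zero.
- Set the weights $w$ on $\mathcal A$ to the prior.

**Main steps:** for $t=1,\dots,T$:

1. Obtain $\hat\mu_t$ and compute $\hat p_t\in\arg\max_{p\in\mathcal P_0}p^\top\hat\mu_t(p)$.
2. *(Audit.)* If the counter of the cell containing $\hat z_t(\hat p_t)$ is below $N$, increase it by one, post a uniformly random price from $\mathcal P_0$, and end the period.
3. Let $\bar a_t=\sum_aw(a)a$. Define a Markov chain on $\mathcal P_h$ by the following moves from a state $y$.
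   - *(Reset.)* If $\|\hat z_t(y)-\hat z_t(\hat p_t)\|>\rho$, move to $\hat p_t$. Otherwise use one of the next two moves, each with probability $1/2$.
   - *(Shock.)* Move to $y+h\xi$, with $\xi$ uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$.
   - *(Step.)* Move to $y+\bar a_t(\hat z_t(y))$, with each coordinate rounded to an adjacent grid value at random and without bias.
4. Draw $y_t$ from a stationary distribution of the chain and make one move. Post the resulting price $p_t$ and observe $D_t$.
5. Unless the move was a reset, set $Y_t=\frac{2m}{Lh}(p_t^\top D_t)\xi$ after a shock and $Y_t=0$ after a step. Then update $w(a)\propto w(a)\exp\big(-\eta\|Y_t-a(\hat z_t(y_t))\|^2\big)$.
---

The forecaster receives $(x_t,p_t,D_t)$ in every period. The algorithm rests on three ideas.

**Virtual probes.** Suppose the seller could observe expected demand at a trial price $y_t$ before choosing $p_t$. She could then discard the context and learn a correction from the low-dimensional pair $(y_t,f_t(y_t))$. The forecast at $y_t$ can replace this observation, although $y_t$ is not the price she posts. The reason is that stationarity gives $y_t$ and $p_t$ the same distribution, so the forecaster's guarantee transfers to $y_t$.

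**Zero drift.** Stationarity also makes the expected revenue gain from $y_t$ to $p_t$ exactly zero. A good correction rule would gain a fixed fraction of the loss at $y_t$, and our weighted rule does nearly as well. Both statements can hold only if the loss is small.

**Audits.** Away from $S$, curves may cross and no useful correction need exist. The algorithm therefore works only near cells that the forecaster has repeatedly proposed as optimal. A cell far from $S$ cannot complete $N$ audits without exhausting the forecaster's error budget. There are only constantly many cells, so audits cost $\mathcal O(N)$.

**Theorem 3.** *Let $m=1$, and let Assumptions 1 and 2 hold. There are constants $\theta_0,C_N>0$ such that, with any $(\mathcal E,\theta_0)$-accurate forecaster, $h=T^{-1/5}$ and $N=\lceil C_N(\mathcal E+Th^2)\rceil$, the regret of Algorithm 2 is*
$$\mathcal O\big(\mathcal E+T^{3/5}\big).$$
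*For fixed constants, it uses polynomially many (in $T$) arithmetic operations and evaluations of the forecasts.*

The theorem makes no assumption on the dimension of $\mathcal M$. For one product, (1) forces the optimal price to be locally a Lipschitz function of the optimal revenue, so $S$ is automatically at most one-dimensional.

**Corollary 2.** *Let $m=1$, $\mathcal X=[0,1]^d$ and $0<\beta\le1$. Suppose Assumptions 1 and 2 hold, and $|\mu(p,x)-\mu(p,x')|\le L\|x-x'\|^\beta$. For fixed $d$ and $\beta$, there is a polynomial-time policy with regret*
$$\mathcal O\big(T^{3/5}+T^{\frac d{d+2\beta}}\log T\big).$$

Both exponents are optimal, because the instances of Theorem 5 with $m=n=1$ and $k=2$ lie in this class. Taking $d=\beta=1$ shows that the term $T^{3/5}$ in Theorem 3 cannot be reduced.

## 4 Dynamic Pricing with Latent Demand Factors

We now allow several products and higher smoothness. For $s>0$, let $\mathfrak b(s)=\lceil s\rceil-1$. We write $\|\phi\|_{C^s}\le L$ if each coordinate of $\phi$ has partial derivatives up to order $\mathfrak b(s)$ bounded by $L$, and those of order $\mathfrak b(s)$ are $(s-\mathfrak b(s))$-Hölder with constant $L$. Thus $C^1$ means bounded and Lipschitz. Constants may now also depend on $n$ and $k$.

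**Assumption 3.** *$\mu(p,x)=F(p,g(x))$, where $g$ belongs to a known class $\mathcal G$ of maps $\mathcal X\to[0,1]^n$, and $\|F\|_{C^k}\le L$ for a known $k\ge2$. Every curve $F(\cdot,u)$, $u\in[0,1]^n$, satisfies Assumption 1. We denote its optimal price by $p^*(u)$.*

**Assumption 4.** *$\|u-u'\|\le K\|F(p^*(u),u)-F(p^*(u),u')\|$ for all $u,u'\in[0,1]^n$.*

Both $F$ and $g$ are unknown. Assumption 4 holds in several standard models, and the seller need not know which one applies.

- **Separable demand** $F(p,u)=f(p)+u$ satisfies it with $K=1$.
- **Valuation models** $F(p,u)=\bar F(p-u)$, with $\bar F\ge0$ nonincreasing, satisfy it automatically under Assumption 3. The optimal revenue $r^*$ is at least $L^{-3}$, and the first-order condition gives $-\bar F'=r^*/(p^*)^2$ at the optimum. The slope stays bounded away from zero nearby, and monotonicity handles distant $u'$.
- **Choice models** $F(p,u)=\Phi(u-p)$ with $m$ products satisfy it when the unknown share map $\Phi$ has a Lipschitz inverse. This is a quantitative form of Berry's inversion [1].

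Let $\mathcal N(\mathcal G,\alpha)$ be the covering number of $\mathcal G$ at radius $\alpha$ in the supremum norm.

**Theorem 4.** *Under Assumptions 3 and 4, Algorithm 2 with $h=T^{-\frac{k-1}{n+4k-4}}$, and with the forecaster and budget of Appendix D, has regret*
$$\mathcal O\Big(T^{\frac{n+2k-2}{n+4k-4}}+\inf_{\alpha>0}\big\{T\alpha^2+\log\mathcal N(\mathcal G,\alpha)\big\}\Big).$$
*The constant does not depend on $\mathcal X$ or $\mathcal G$.*

The first term pays for experiments and does not involve the context. The second is the usual entropy bound for regression over $\mathcal G$. It is $\mathcal O(d\log T)$ for bounded linear maps on the unit ball of $\mathbb R^d$, and $\mathcal O(s_0\log(dT))$ for $s_0$-sparse ones, with no condition on the design.

For the class $\mathcal G(\beta,d)$ of maps on $[0,1]^d$ with $\|g\|_{C^\beta}\le L$, we have $\log\mathcal N=\mathcal O(\alpha^{-d/\beta})$ for fixed $d,\beta$ [16]. The second term is then $\mathcal O(T^{\frac d{d+2\beta}})$. The forecaster in Theorem 4 averages over a net, and we do not claim that it is computationally efficient.

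The next theorem gives the matching lower bound.

**Theorem 5.** *Let $\mathcal P=[1,3]^m$, $1\le n\le\min\{m,d\}$, $k\ge2$ and $\beta>0$, and let $L,K$ be sufficiently large. Over instances satisfying Assumptions 3 and 4 with $\mathcal G=\mathcal G(\beta,d)$, every policy has worst-case regret*
$$\Omega\Big(T^{\frac{n+2k-2}{n+4k-4}}\vee T^{\frac d{d+2\beta}}\Big).$$
*For $m=1$, the bound also holds within the separable models, and within the valuation models with binary purchases.*

Finally, we show what happens when identification fails.

**Theorem 6.** *Let $F$ satisfy Assumption 3 and be known. Suppose $p^*$ is differentiable at an interior point $u_0$, and some vector $v$ satisfies*
$$D_uF(p^*(u_0),u_0)\,v=0,\qquad Dp^*(u_0)\,v\ne0 .$$
*Then every policy has worst-case regret $\Omega\big(T^{\frac{d+2\beta}{d+4\beta}}\big)$ over $g\in\mathcal G(\beta,d)$, with a constant depending on $F$.*

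When $n>m$, the first equation always has a nonzero solution. So if there are more factors than products, the larger context exponent is unavoidable, unless all such directions leave the optimal price unchanged to first order. Both lower bounds are proved in Appendix E.

## 5 Conclusion

Among smooth models with a strongly curved revenue maximum, pricing is as easy as forecasting exactly when demand curves do not cross at optimal prices in the sense of (1). Partial linearity is one way to obtain this property. For one product, the seller can exploit it without knowing the family, at an additive cost of $T^{3/5}$.

Our algorithms need the regularity constants, Algorithm 2 needs a bound on the forecast error, and we have not optimized the dependence on $m$. For several products and an unknown family we used a factor structure. Whether (1) alone suffices in that case is left open.

## Appendix A. Proof of Theorem 1

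Unnumbered constants $C,c>0$ may change from line to line. Since $\nabla r_f(p_f^*)=0$, Assumption 1 gives
$$\tfrac1L\|p-p_f^*\|^2\le\ell_f(p)\le\tfrac L2\|p-p_f^*\|^2,\qquad\|\nabla r_f(p)\|\le L\|p-p_f^*\|. \tag{4}$$

**Proof of Eq. (2).** The upper bound holds because $z_f$ is $2L$-Lipschitz. For the lower bound, take $f'\in\mathcal M$ and let $a=\|z_f(p)-z_{f'}(p^*_{f'})\|$. Then $\|p-p^*_{f'}\|\le a$ and $\|f(p^*_{f'})-f'(p^*_{f'})\|\le2La$. By (1), $\|p-p_f^*\|\le a+2KLa$. Take the infimum over $f'$.

**The per-period bound.** Condition on the history, $x_t$ and $\hat\mu_t$, and drop the index $t$. By (2), $\|y-p^*\|\le K_1(\delta+e(y))$. Hence every price that may be posted has loss at most $C(\delta+e(y))^2$. It suffices to show that
$$\mathbb E[e(p_t)^2]\ge c\max\{\delta,e(y)\}^2 .$$
If $e(y)\ge\delta$, this holds because $y$ is posted with probability at least $1/2$.

If $e(y)<\delta$, then $\|y-p^*\|\le2K_1\delta$. Since $z_f(p^*)\in S$ and $\delta$ is a minimum,
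$$e(p^*)\ge\operatorname{dist}(\hat z(p^*),S)\ge\delta .$$
In particular, $\delta\le2\sqrt mL$. So the ball of radius $\delta/(4\sqrt mL^2)$ around $p^*$ lies in $\mathcal P$ and within distance $3K_1\delta$ of $y$. The posted price falls in this ball with probability at least $\frac12(12\sqrt mK_1L^2)^{-m}$. As $e$ is $2L$-Lipschitz, $e\ge\delta/2$ on the ball.

Summing over $t$ proves the theorem. ∎

### A.1. Exponential weights

We use the following form of the standard square-loss guarantee both for forecasting and for learning corrections.

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration and let $j$ range over a finite set. Let $a_{t,j},b_t\in\mathbb R^m$ be $\mathcal F_t$-measurable with norms at most $B$. Let $Y_t$ be $\mathcal F_{t+1}$-measurable, with $Y_t-b_t$ conditionally centered and sub-Gaussian with variance proxy $\nu^2$. For $\kappa\in(0,1]$ and a prior $w_1$, put*
$$\eta=\frac{\kappa}{16(\nu^2+B^2)},\qquad w_{t+1}(j)\propto w_t(j)e^{-\eta\|Y_t-a_{t,j}\|^2},\qquad\bar a_t=\sum_jw_t(j)a_{t,j}.$$
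*For any fixed $i$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $\tau$,*
$$\sum_{t\le\tau}\|\bar a_t-b_t\|^2\le(1+\kappa)\sum_{t\le\tau}\|a_{t,i}-b_t\|^2+\frac2\eta\log\frac4{\alpha^2w_1(i)} .$$

*Proof.* Let $\zeta_t=Y_t-b_t$, $\Delta_{t,j}=a_{t,j}-\bar a_t$, and
$$X_{t,j}=\|Y_t-a_{t,j}\|^2-\|Y_t-\bar a_t\|^2=\|\Delta_{t,j}\|^2+2(\bar a_t-b_t-\zeta_t)^\top\Delta_{t,j}.$$
Put $u_j=-2\eta(\bar a_t-b_t)^\top\Delta_{t,j}$. Then $|u_j|\le\frac12$ and $u_j^2\le16\eta^2B^2\|\Delta_{t,j}\|^2$. Therefore
$$\mathbb E[e^{-\eta X_{t,j}}\mid\mathcal F_t]\le e^{u_j-(\eta-2\eta^2\nu^2)\|\Delta_{t,j}\|^2}\le e^{u_j-u_j^2}\le1+u_j .$$
Since $\sum_jw_t(j)u_j=0$, the process $\sum_jw_1(j)\exp(-\eta\sum_{t\le\tau}X_{t,j})$ is a supermartingale starting at one. So is
$$\exp\sum_{t\le\tau}\big(-2\eta\zeta_t^\top\Delta_{t,i}-2\eta^2\nu^2\|\Delta_{t,i}\|^2\big).$$
By Ville's inequality, both stay below $2/\alpha$ with probability at least $1-\alpha$.

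Now $X_{t,i}=\|a_{t,i}-b_t\|^2-\|\bar a_t-b_t\|^2-2\zeta_t^\top\Delta_{t,i}$. On the event above, we get
$$\sum\|\bar a_t-b_t\|^2\le\sum\|a_{t,i}-b_t\|^2+2\eta\nu^2\sum\|\Delta_{t,i}\|^2+\frac1\eta\log\frac4{\alpha^2w_1(i)} .$$
Use $\|\Delta_{t,i}\|^2\le2\|a_{t,i}-b_t\|^2+2\|\bar a_t-b_t\|^2$ and $4\eta\nu^2\le\kappa/4$, and rearrange. ∎

Lemma 1 with $Y_t=D_t$, $\kappa=1$ and a uniform prior has the following consequence. Suppose a finite class $\mathcal H$ of functions with values in $[-L,L]^m$ contains some $\tilde\mu$ with
$$\|\tilde\mu(p,x)-\mu(p,x)\|\le\alpha_0+\lambda\|p-p^*_{\mu(\cdot,x)}\|\qquad\text{for all }p,x .$$
By (4), the weighted average over $\mathcal H$ is then an $(\mathcal E,\theta)$-accurate forecaster with
$$\mathcal E=\mathcal O\big(T\alpha_0^2+\log(2T|\mathcal H|)\big),\qquad\theta=4L\lambda^2 . \tag{5}$$

## Appendix B. Proofs of Theorem 2 and Corollary 1

Fix a policy and a distribution of i.i.d. contexts. Let $\mathbb P,\mathbb P'$ be the laws of the history under $\mu,\mu'$. For Gaussian noise with covariance $\sigma^2I$, the chain rule gives
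$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\,\mathbb E\sum_{t\le T}\|\mu(p_t,x_t)-\mu'(p_t,x_t)\|^2, \tag{6}$$
with the expectation under $\mathbb P$. The same bound holds for binary demand with means in $[0.1,0.9]$.

Suppose a context $x$ arrives $u$ times in expectation, and its optimal prices under $\mu$ and $\mu'$ are at least $\delta$ apart. Let $R_x,R_x'$ be the expected regrets incurred at $x$. Then
$$R_x+R_x'\ge\frac{u\delta^2}{8L}\,e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{7}$$

To see this, condition on $x_t=x$. By data processing, the two laws of $p_t$ have divergence at most $\mathrm{KL}(\mathbb P\|\mathbb P')$. Apply the inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ of [3] to the event that $p_t$ is at least $\delta/2$ from the optimal price under $\mu$. Then use (4) and sum over $t$.

**Proof of Theorem 2.** Losses are nonnegative, so we may take $T=JBu$ with $u=\lceil B/\delta^2\rceil$. Let contexts be uniform on $[J]\times[B]$. For $\omega\in\{0,\dots,B\}^J$, assign $f_1$ to the context $(j,i)$ if $\omega_j=i$, and $f_0$ otherwise. Draw the $\omega_j$ independently: each is $0$ with probability $1/2$ and otherwise uniform on $[B]$.

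Fix $j$ and the other coordinates of $\omega$, and let $\mathbb P_i$ be the law when $\omega_j=i$. Let $U_i$ and $V_i$ be the expected regrets at $(j,i)$ under $\mathbb P_0$ and $\mathbb P_i$, respectively. The average regret on block $j$ is at least
$$\frac12\sum_iU_i+\frac1{2B}\sum_iV_i .$$
If $\sum_iU_i\ge B$, this is at least $B/2$.

Suppose instead that $\sum_iU_i<B$. Assumption 1 gives
$$\|f_0(p)-f_1(p)\|^2\le2\delta^2/B+8L^3\ell_{f_0}(p).$$
By (6), $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C(1+U_i)$, whose average over $i$ is bounded by a constant. By (7) and Jensen's inequality,
$$\frac1B\sum_i(U_i+V_i)\ge cu\delta^2\ge cB .$$

In both cases block $j$ contributes $\Omega(B)$. Summing over $j$ completes the proof. ∎

**Proof of Corollary 1.** Assume statement 1. The case $|\mathcal H|=1$ is trivial. Otherwise, the exponentially weighted average over $\mathcal H$ is $L$-Lipschitz in the price. Integrating the tail bound of Lemma 1 shows that its expected cumulative error is $\mathcal O(\log|\mathcal H|)$. Theorem 1 gives statement 2, which implies statement 3.

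Now assume that statement 3 holds and statement 1 fails. Choose $B$ with $cB\ge2C\log(B+1)$, where $c$ comes from Theorem 2. Since (1) fails for $K=\sqrt B$, some pair in $\mathcal M$ meets the hypothesis of Theorem 2. For $T=JB\lceil B/\delta^2\rceil$ we obtain $\varphi(T)\ge cJB/2$. Letting $J\to\infty$ contradicts $\varphi(T)=o(T)$. ∎

## Appendix C. Proof of Theorem 3

We prove a statement for general $m$, which is also used in Appendix D. For $n,s,A\ge1$, say that $\mathcal M$ has *type $(n,s)$ with constant $A$* if both of the following hold:

- For each $w\in(0,1]$, the set $S$ can be covered by $Aw^{-n}$ balls of radius $w$.
- Some $\Psi:\mathcal Z\to\mathbb R^m$ with $\|\Psi\|_{C^s}\le A$ satisfies
$$\|\Psi(z_f(p))-(p_f^*-p)\|\le A\|p-p_f^*\|^2\qquad\text{for all }f\in\mathcal M,\ p\in\mathcal P. \tag{8}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal M$ have type $(n,s)$ with constant $A$. There are constants $\theta_0,C_N>0$ such that Algorithm 2, with an $(\mathcal E,\theta_0)$-accurate forecaster, $h=T^{-\frac s{n+4s}}$ and $N=\lceil C_N(\mathcal E+Th^2)\rceil$, has regret $\mathcal O(\mathcal E+T^{\frac{n+2s}{n+4s}})$. The constants may depend on $n,s,A$.*

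**Lemma 2.** *If $m=1$ and Assumptions 1 and 2 hold, then $\mathcal M$ has type $(1,1)$, with $A$ depending only on $L,K$ and $\mathcal P$.*

**Lemma 3.** *Given $s,A\ge1$ and $h\in(0,1]$, there is a finite set $\mathcal A$ of correction rules, with a prior $w_1$, that has the following property. Let $\Phi$ map $\mathcal Z$ to the ball of radius $1/(8L)$, with $\|\Phi\|_{C^s}\le A$. Let $S$ satisfy the covering bound above, and let $\lambda\in(0,1]$. Then some $a^*\in\mathcal A$ satisfies*
$$\|a^*(z)-\Phi(z)\|\le Ch+\lambda\operatorname{dist}(z,S)\ \text{ on }\mathcal Z,\qquad\log\frac1{w_1(a^*)}\le C_\lambda h^{-n/s}.$$
*The weighted averages in Algorithm 2 can be computed in time polynomial in $T$ and $1/h$.*

These three results give Theorem 3, since a stationary distribution on $\mathcal O(h^{-m})$ states can be found in polynomial time.

### C.1. Proof of Proposition 1

**Constants.** Set
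$$\gamma=\min\Big\{\frac1{L^2},\frac1{8\sqrt mLA}\Big\},\quad\kappa=\frac{\gamma^2}{20},\quad\lambda=\frac\kappa{4L},\quad\rho=\min\Big\{\frac\kappa{6AK_1},\frac1{8LK_1}\Big\}.$$
Let $a^*$ be the rule given by Lemma 3 for $\Phi=\gamma\Psi$. The constant $\epsilon\le1/(8\sqrt mL)$ is fixed in Step 1. We may assume $h\le\epsilon$, since otherwise $T$ is bounded by a constant.

A shock or a step ends within distance $\rho+\frac1{8L}+\sqrt mh<\frac1{2L}$ of $\hat p_t$, so all moves are feasible. The choice of $h$ gives
$$(h^{-n/s}+\log T)h^{-2}+\sqrt{T\log T}\le CTh^2. \tag{9}$$

**Step 1: good and bad cells.** Every optimal price is within $\sqrt m\epsilon$ of $\mathcal P_0$. So if $e_t\le\epsilon$ on all of $\mathcal P_0$, then
$$\ell_t(\hat p_t)\le\tfrac L2m\epsilon^2+2\sqrt m\,\overline p\,\epsilon .$$
By (2) and (4), it follows that $\operatorname{dist}(\hat z_t(\hat p_t),S)\le C_1\sqrt\epsilon$, with $C_1$ independent of $\epsilon$.

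Call a cell *good* if it contains a point within $C_1\sqrt\epsilon$ of $S$, and *bad* otherwise. All points of a good cell are within $\epsilon_1=C_1\sqrt\epsilon+\epsilon$ of $S$. Fix $\epsilon$ so that $\epsilon_1\le\rho/(16L^2K_1)$.

In an audit of a bad cell, some price in $\mathcal P_0$ has error above $\epsilon$. The conditional mean of $e_t(p_t)^2$ is therefore at least
$$c_2:=\epsilon^2(1+\overline p/\epsilon)^{-m}\le\epsilon^2/|\mathcal P_0|. \tag{10}$$

Let $\tau$ be the first period in which the counter of a bad cell reaches $N$, and let $\tau=T$ if there is none. In each non-audit period $t\le\tau$, the point $\hat z_t(\hat p_t)$ lies in a good cell.

For any non-audit period, let $G_t(y)$ be the expected value of $r_t(p)-r_t(y)$ when $p$ results from one move out of $y$. Steps 2 and 3 bound $G_t(y_t)$ from below for $t\le\tau$.

**Step 2: resets.** Suppose the move is a reset, so that $p_t=\hat p_t$. Suppose first that $e_t(y_t),e_t(p_t)\le\epsilon_1$. Then (2) gives $\|\hat p_t-p_t^*\|\le2K_1\epsilon_1$. The reset rule gives $\|y_t-\hat p_t\|\ge(\rho-2\epsilon_1)/(2L)$.

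Hence $\|y_t-p_t^*\|\ge\rho/(4L)$, and (4) yields $\ell_t(y_t)\ge2\ell_t(\hat p_t)$. Since $G_t(y_t)=\ell_t(y_t)-\ell_t(\hat p_t)$, we obtain
$$G_t(y_t)\ge\tfrac12\ell_t(y_t)-C\big(e_t(y_t)^2+e_t(p_t)^2\big). \tag{11}$$
If either error exceeds $\epsilon_1$, then (11) holds for large $C$ because losses are bounded.

**Step 3: shocks and steps.** Call these periods *local*. Whether a period is local is determined once $y_t$ is drawn. Write
$$v=p_t^*-y_t,\qquad\delta_t=\|v\|,\qquad b_t^0=\nabla r_t(y_t)/L,\qquad e=e_t(y_t).$$
Let $\bar a_t$ and $a_t^*$ now denote the values of the two rules at $\hat z_t(y_t)$. Since $\nabla r_t$ is $L$-Lipschitz, and the shock and the rounding have mean zero,
$$G_t(y_t)\ge\tfrac12\Big(\nabla r_t(y_t)^\top\bar a_t-\tfrac L2\|\bar a_t\|^2\Big)-Ch^2=\tfrac L4\big(\|b_t^0\|^2-\|\bar a_t-b_t^0\|^2\big)-Ch^2. \tag{12}$$

Given the history and $y_t$, the label $Y_t$ has mean
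$$b_t=\frac1L\sum_{i=1}^m\frac{r_t(y_t+h\mathbf e_i)-r_t(y_t-h\mathbf e_i)}{2h}\,\mathbf e_i,\qquad\text{so}\quad\|b_t-b_t^0\|\le Ch .$$
The difference $Y_t-b_t$ is a centered term bounded by $C/h$, plus the demand noise scaled by at most $C/h$. It is therefore sub-Gaussian with variance proxy $C/h^2$. We take $\eta$ as in Lemma 1 for this proxy and our $\kappa$.

We claim that
$$(1+\kappa)^2\|a_t^*-b_t\|^2\le\|b_t^0\|^2-\tfrac{\gamma^2}2\delta_t^2+C(h^2+e^2). \tag{13}$$
If $e>\rho$, this follows from boundedness. Otherwise $\operatorname{dist}(z_{f_t}(y_t),S)\le e+\rho+\epsilon_1\le3\rho$, so (2) gives $\delta_t\le3K_1\rho\le1/L$. Assumption 1(c) then gives $v^\top b_t^0\ge\delta_t^2/L^2\ge\gamma\delta_t^2$. Hence, using (4),
$$\|\gamma v-b_t^0\|^2\le\|b_t^0\|^2-\gamma^2\delta_t^2\le\delta_t^2 .$$
By Lemma 3, (2), (8) and the Lipschitz property of $\Psi$,
$$\|a_t^*-\gamma v\|\le C(h+e)+2L\lambda\delta_t+A\delta_t^2\le C(h+e)+\kappa\delta_t .$$
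Thus $\|a_t^*-b_t\|\le X+C(h+e)$, where $X=\|\gamma v-b_t^0\|+\kappa\delta_t$ satisfies
$$X^2\le\|b_t^0\|^2-(\gamma^2-3\kappa)\delta_t^2\le\delta_t^2 .$$
By Young's inequality, the left side of (13) is at most $(1+\kappa)^3X^2+C(h^2+e^2)$. Since $(1+\kappa)^3\le1+7\kappa$ and $10\kappa=\gamma^2/2$, claim (13) follows.

Apply Lemma 1 to the local periods with $\alpha=1/T$, setting all its variables to zero in other periods. Note that $\|\bar a_t-b_t^0\|^2\le(1+\kappa)\|\bar a_t-b_t\|^2+Ch^2$. Together with (9), (12), (13) and (4), this shows that with probability at least $1-1/T$,
$$\sum_{t\le\tau\text{ local}}G_t(y_t)\ge\sum_{t\le\tau\text{ local}}\Big(\tfrac{\gamma^2}4\ell_t(y_t)-Ce_t(y_t)^2\Big)-CTh^2. \tag{14}$$

**Step 4: stationarity.** In a non-audit period, $y_t$ and $p_t$ have the same law given the history, $x_t$ and $\hat\mu_t$. Set the following three quantities to zero in audit periods:
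$$G_t(y_t),\qquad\ell_t(p_t)-\ell_t(y_t),\qquad e_t(y_t)^2-e_t(p_t)^2 .$$
Each is then a bounded martingale difference. So is $e_t(p_t)^2$ minus its conditional mean. By Azuma's inequality, a union bound and (9), all partial sums of these four sequences are $\mathcal O(Th^2)$ in absolute value, with probability at least $1-1/T$.

Work on the intersection of this event, (14) and (3). Sum (11) over the reset periods up to $\tau$ and add (14). The total of the $G_t(y_t)$ is $\mathcal O(Th^2)$, and replacing $y_t$ by $p_t$ in the sums of losses and errors costs $\mathcal O(Th^2)$. There are only $\mathcal O(N)$ audits. Therefore
$$\sum_{t\le\tau}\ell_t(p_t)\le C_3\Big(N+Th^2+\sum_{t\le\tau}e_t(p_t)^2\Big),$$
where $C_3$ does not depend on $N$ or $\theta_0$. If $\theta_0\le1/(2C_3)$ and $C_N\ge1$, then (3) gives
$$\sum_{t\le\tau}\ell_t(p_t)\le4C_3N,\qquad\sum_{t\le\tau}e_t(p_t)^2\le\mathcal E+4C_3\theta_0N. \tag{15}$$

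**Step 5: no bad cell completes its audits.** Suppose one does. Then (10) and the fourth martingale give
$$\sum_{t\le\tau}e_t(p_t)^2\ge c_2N-C_4Th^2 .$$
Take also $\theta_0\le c_2/(8C_3)$. Then (15) implies $c_2N/2\le\mathcal E+C_4Th^2$, which is false for large enough $C_N$.

So $\tau=T$, and (15) bounds the total loss. The complementary event has probability at most $3/T$ and contributes $\mathcal O(1)$. ∎

### C.2. Proof of Lemma 2

Let $v_f=r_f(p_f^*)$ and $\Delta=|p_f^*-p_{f'}^*|$. By (1) and (4),
$$\Delta\le\frac K{\underline p}\,|v_f-r_{f'}(p_f^*)|\le\frac K{\underline p}\Big(|v_f-v_{f'}|+\frac L2\Delta^2\Big).$$
So $\Delta\le\rho_1:=\underline p/(KL)$ implies $\Delta\le(2K/\underline p)|v_f-v_{f'}|$.

Put $y_j=j\rho_1/4$ for $j\in\mathbb Z$. Among the curves with $|p_f^*-y_j|\le\rho_1/2$, we therefore have $p_f^*=\Pi_j(v_f)$ for a $(2K/\underline p)$-Lipschitz function $\Pi_j$. Extend it to a map $\mathbb R\to\mathcal P$ with the same constant, taking it constant if there are no such curves.

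Let $\chi_j$ be the piecewise linear hat function that equals one at $y_j$ and is supported on $[y_{j-1},y_{j+1}]$. Define
$$\Psi(p,q)=\sum_j\chi_j(p)\,\Pi_j(pq)-p .$$
This function is bounded and Lipschitz on $\mathcal Z$.

If $|p-p_f^*|\le\rho_1/4$, then $\Pi_j(v_f)=p_f^*$ for every $j$ with $\chi_j(p)>0$. Hence
$$|\Psi(z_f(p))-(p_f^*-p)|\le\frac{2K}{\underline p}\,\ell_f(p)\le\frac{KL}{\underline p}\,|p-p_f^*|^2 .$$
For other $p$, (8) follows from boundedness.

Finally, $S$ lies in a bounded number of Lipschitz arcs $v\mapsto(\Pi_j(v),v/\Pi_j(v))$, $|v|\le\overline pL$. This gives the covering bound with $n=1$. ∎

### C.3. Proof of Lemma 3

Rescale $\mathcal Z$ to $[0,1]^{2m}$, which changes only constants. Consider its dyadic cubes down to depth $\bar j=\lceil s^{-1}\log_2(1/h)\rceil$.

**The rules.** Let $Q$ be a cube of depth $j$ with lower corner $z_Q$. Write an $\mathbb R^m$-valued polynomial of degree at most $\mathfrak b(s)$ as $2^{-js}P(2^j(z-z_Q))$, and call the coefficients of $P$ its *scaled coefficients*. A *label* of $Q$ is such a polynomial whose scaled coefficients are integers bounded by a constant $D$. The number $D'$ of labels is a constant.

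A rule consists of a rooted subtree, in which each node has all or none of its children, and a label at each node. Let $P_Q$ be the sum of the labels from the root to $Q$. On a leaf $Q$, the rule equals the projection of $P_Q$ onto the ball of radius $1/(8L)$.

The prior draws labels uniformly and splits each node of depth less than $\bar j$ with probability $1/2$. A rule with $\nu$ nodes has prior at least $(2D')^{-\nu}$.

**Choice of labels.** Let $T_Q$ be the Taylor polynomial of $\Phi$ of degree $\mathfrak b(s)$ at $z_Q$, so $\|T_Q-\Phi\|\le C2^{-js}$ on $Q$. Choose the label of $Q$ by rounding the scaled coefficients of $T_Q-P_{\mathrm{parent}(Q)}$, with the parent polynomial equal to zero at the root.

Then $T_Q-P_Q$ has scaled coefficients bounded by one. Thus $\|P_Q-\Phi\|\le C'2^{-js}$ on $Q$, with $C'$ independent of $D$. The corresponding bound for the parent shows that $T_Q-P_{\mathrm{parent}(Q)}$ is $\mathcal O(2^{-js})$ on $Q$. By equivalence of norms, its scaled coefficients are bounded by a constant, which fixes $D$.

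**Choice of tree.** Split $Q$ exactly when $j<\bar j$ and $\operatorname{dist}(Q,S)\le C'2^{-j}/\lambda$. A leaf of depth $\bar j$ has error at most $C'h$. On any other leaf the error is at most $C'2^{-j}\le\lambda\operatorname{dist}(z,S)$, because $s\ge1$. Projection does not increase these errors.

By the covering bound, at most $C_\lambda2^{jn}$ cubes of depth $j$ are split. So the tree has at most $C_\lambda h^{-n/s}$ nodes, after enlarging $C_\lambda$.

**Computation.** The cumulative loss of a rule is a sum over its leaves $Q$ of terms depending only on $(Q,P_Q)$. The prior is a product over nodes. Hence the numerator and denominator of a weighted average can be computed by one bottom-up sum-product pass, over pairs consisting of a cube and the labels on its path. There are at most $(4^mD')^{\bar j+1}=h^{-\mathcal O(1)}$ such pairs. ∎

### C.4. Proof of Corollary 2

Fix $\lambda\le1$ with $4L\lambda^2\le\theta_0$. By the Arzelà–Ascoli theorem, the curves satisfying Assumption 1(a) have a finite subset $\mathcal F_\lambda$ whose derivatives approximate all their derivatives uniformly within $\lambda$.

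Divide $[0,1]^d$ into $M^d$ equal bins, where $M=\lceil T^{1/(d+2\beta)}\rceil$, and put $\alpha=M^{-\beta}$. Let $\mathcal H$ contain the functions that have the form $f_0(p)+c$ on each bin, clipped to $[-L,L]$, with $f_0\in\mathcal F_\lambda$ and $c\in\alpha\mathbb Z\cap[-2L,2L]$.

In each bin, take the curve $f'$ of its center. Choose $f_0$ to approximate its derivative, and $c$ to match its value at $p^*_{f'}$ within $\alpha$. Any other curve $f$ of the bin has $\sup|f-f'|\le C\alpha$, and hence $|p_f^*-p_{f'}^*|\le C\alpha$ by (1). The approximation error is therefore at most $C\alpha+\lambda|p-p_f^*|$.

By (5), $\mathcal E=\mathcal O(T\alpha^2+M^d\log T)$. The weights factor over the bins, so this forecaster runs in polynomial time. Now apply Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Let $s=k-1$ and $\mathcal M=\{F(\cdot,u):u\in[0,1]^n\}$. We verify the hypotheses of Proposition 1.

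**Step 1: regularity of $p^*$.** Let $r(p,u)=p^\top F(p,u)$ and $\phi=r(\cdot,u)-r(\cdot,u')$, so that $\|\nabla\phi\|\le C\|u-u'\|$. By (4),
$$\tfrac2L\|p^*(u)-p^*(u')\|^2\le\phi(p^*(u))-\phi(p^*(u'))\le C\|u-u'\|\,\|p^*(u)-p^*(u')\| .$$
So $p^*$ is Lipschitz, and Assumption 4 implies Assumption 2 with a larger constant. Also, $S$ is a Lipschitz image of $[0,1]^n$, which gives the covering bound.

If $k>2$, then (4) gives $\nabla^2_{pp}r\preceq-\frac2LI$ at $(p^*(u),u)$. The implicit function theorem gives $Dp^*=-(\nabla_{pp}^2r)^{-1}\nabla^2_{pu}r$ there. Differentiating this identity $\mathfrak b(s)-1$ times bounds the remaining derivatives and their Hölder constant. Thus $\|p^*\|_{C^s}\le C$ for every $k\ge2$.

**Step 2: the map $\Psi$.** A function on a box extends to the whole space with its Hölder norm increased by at most a constant factor [20, Ch. VI]. Extend $F$ and $p^*$ in this way.

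Fix $u_0\in[0,1]^n$, and put $p_0=p^*(u_0)$, $z_0=(p_0,F(p_0,u_0))$ and $W=D_uF(p_0,u_0)$. Assumption 4 gives $\|Wv\|\ge\|v\|/K$, first for interior $u_0$ and then for all $u_0$ by continuity. So $W$ has a left inverse $W^+$ of norm at most $K$.

Consider $\Lambda(p,u)=(p,W^+F(p,u))$. Its derivative is Lipschitz, and at $(p_0,u_0)$ it is block triangular with identity blocks on the diagonal. By the inverse function theorem, $\Lambda$ is injective on a ball around $(p_0,u_0)$, and its inverse has bounded $C^k$ norm on a ball around $\Lambda(p_0,u_0)$. The radii and bounds are uniform in $F$ and $u_0$.

For a small constant $\rho_2$ and $\|(p,q)-z_0\|\le3\rho_2$, let $U_0(p,q)$ be the $u$-component of $\Lambda^{-1}(p,W^+q)$. Suppose $p\in\mathcal P$, $u\in[0,1]^n$, and $(p,F(p,u))$ lies in this ball. Assumption 4 gives
$$\|u-u_0\|\le K\|F(p_0,u)-F(p_0,u_0)\|\le6KL\rho_2 .$$
For small $\rho_2$, the point $(p,u)$ therefore lies in the region of injectivity, and $U_0(p,F(p,u))=u$.

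Take a maximal $\rho_2$-separated subset $\{z_j\}$ of $S$, with corresponding maps $U_j$. Its size is bounded by a constant. Choose smooth functions $\chi_j$ with bounded derivatives, supported within $3\rho_2$ of $z_j$, that sum to one on the balls of radius $2\rho_2$ around these points. For $z=(p,q)$, set
$$\Psi(z)=\sum_j\chi_j(z)\big(p^*(U_j(z))-p\big).$$
Then $\|\Psi\|_{C^s}\le C$, and $\Psi(z_f(p))=p_f^*-p$ whenever $\|p-p_f^*\|\le\rho_2/(2L)$. For other $p$, (8) follows from boundedness. Hence $\mathcal M$ has type $(n,s)$.

**Step 3: the forecaster.** Fix $\lambda$ with $4L\lambda^2\le\theta_0$. By the Arzelà–Ascoli theorem, the ball $\{\|F\|_{C^k}\le L\}$ has a finite subset $\mathcal F_\lambda$ such that every $F$ in the ball has some $F_0\in\mathcal F_\lambda$ with $\sup\|D_p(F-F_0)\|\le\lambda$.

Put $V(u)=(F-F_0)(p^*(u),u)$. Then $\|V\|_{C^s}\le C$ by Step 1, and
$$\|F(p,u)-F_0(p,u)-V(u)\|\le\lambda\|p-p^*(u)\| .$$

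Let $\mathcal H$ contain the clipped functions $F_0(p,\tilde g(x))+\tilde V(\tilde g(x))$. Here $F_0$ ranges over $\mathcal F_\lambda$, $\tilde V$ over an $h$-net of the $C^s$ ball on $[0,1]^n$, and $\tilde g$ over an $\alpha$-net of $\mathcal G$ with values in $[0,1]^n$. By the entropy bound of [16],
$$\log|\mathcal H|\le Ch^{-n/s}+\log\mathcal N(\mathcal G,\alpha).$$
Some member approximates $\mu$ within $C(h+\alpha)+\lambda\|p-p^*(g(x))\|$. By (5) and (9), the resulting forecaster is $(\mathcal E,\theta_0)$-accurate with
$$\mathcal E=\mathcal O\big(Th^2+T\alpha^2+\log\mathcal N(\mathcal G,\alpha)\big).$$
Optimize over $\alpha$, and apply Proposition 1 with $N=\lceil C_N(\mathcal E+Th^2)\rceil$. ∎

## Appendix E. Proofs of Theorems 5 and 6

We use a form of Assouad's method. Let $\omega\oplus i$ denote $\omega$ with its $i$th bit flipped.

**Lemma 4.** *Let contexts be uniform on $x^1,\dots,x^J$, and let the curves of $\mu_\omega$, $\omega\in\{0,1\}^J$, satisfy Assumption 1. Suppose there are prices $p^j$, numbers $\delta,\zeta\ge0$ and a constant $A$ such that:*

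- *(i) The optimal price at $x^j$ equals $p^j$ if $\omega_j=0$, and is at distance between $\delta/A$ and $A\delta$ from $p^j$ if $\omega_j=1$.*
- *(ii) $\sum_i\|\mu_\omega(p,x^j)-\mu_{\omega\oplus i}(p,x^j)\|^2\le A(\zeta^2+\delta^2\|p-p^j\|^2)$ for all $\omega,j,p$.*
- *(iii) $T(\zeta^2+\delta^4)\le AJ$.*

*Then the regret $\bar R$ of any policy, averaged over $\omega$, is $\Omega(T\delta^2)$.*

*Proof.* We may assume $\bar R\le T\delta^2$. By (i) and (4), $\|p_t-p^j\|^2\le2L\ell_t(p_t)+2A^2\delta^2$ when $x_t=x^j$. By (6), (ii) and (iii), the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega\oplus i})$ over $\omega$ and $i$ is at most
$$\frac CJ\big(T\zeta^2+\delta^2\bar R+T\delta^4\big)\le C' .$$
Apply (7) at $x^i$ to each pair $(\omega,\omega\oplus i)$, sum over $i$, and average over $\omega$. Jensen's inequality gives $2\bar R\ge\frac{T\delta^2}{8LA^2}e^{-C'}$. ∎

Below, $\phi$ is a smooth function with values in $[0,1]$ and $\phi(0)=1$, supported in the open ball of radius $1/2$ of the relevant dimension. The constant $c_0>0$ is small.

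**Unknown $g$.** Fix $F$, an interior point $u_0$, and a unit vector $v$ with $Dp^*(u_0)v\ne0$. Let $x^j$ be the centers of $J=M^d$ equal bins. Put $\delta=c_0M^{-\beta}$ and
$$g_\omega(x)=u_0+\delta v\sum_j\omega_j\,\phi(M(x-x^j)).$$
The bumps have disjoint supports, so $g_\omega\in\mathcal G(\beta,d)$ for small $c_0$. Condition (i) holds with $p^j=p^*(u_0)$.

As $F$ is Lipschitz, (ii) holds with $\zeta=\delta$. Taking $M=\lceil T^{1/(d+2\beta)}\rceil$ gives (iii), and hence regret
$$\Omega\big(T^{\frac d{d+2\beta}}\big). \tag{16}$$

If also $D_uF(p^*(u_0),u_0)v=0$, then the Lipschitz property of $D_uF$ gives
$$\|F(p,u_0+\delta v)-F(p,u_0)\|\le C\delta\big(\delta+\|p-p^*(u_0)\|\big).$$
Now (ii) holds with $\zeta=\delta^2$. Taking $M=\lceil T^{1/(d+4\beta)}\rceil$ gives regret $\Omega(T^{\frac{d+2\beta}{d+4\beta}})$, which proves Theorem 6.

**Unknown $F$.** Let $E:\mathbb R^n\to\mathbb R^m$ pad a vector with zeros. On $\mathcal P=[1,3]^m$, take
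$$F^0(p,u)=\tfrac18(4\cdot\mathbf 1-p+Eu),\qquad\text{so that}\quad p^*(u)=2\cdot\mathbf 1+\tfrac12Eu .$$
This function satisfies Assumptions 3 and 4 and has values in $[\frac18,\frac12]^m$. Applying (16) to it gives the second term of Theorem 5.

For the first term we use finitely many contexts, as Fan et al. [10] do in the single-product valuation model. Let $g(x)=(x_1,\dots,x_n)$, $s=k-1$, $M=\lceil T^{1/(n+4s)}\rceil$ and $\delta=M^{-s}$. Choose contexts $x^j$ whose factors $u^j$ are the centers of the $J=M^n$ equal bins of $[0,1]^n$.

Fix $\iota\in\{0,1\}$, and put
$$p^j=2\cdot\mathbf 1+\tfrac12Eu^j,\qquad y^j=p^j-\iota Eu^j .$$
The points $y^j$ are at least $1/(2M)$ apart. With $\psi(y)=y_1\phi(2y)$, define
$$F_\omega(p,u)=F^0(p,u)+c_0M^{-k}\,\mathbf e_1\sum_i\omega_i\,\psi\big(M(p-\iota Eu-y^i)\big).$$
The bumps have disjoint supports, so the perturbation has $C^k$ norm $\mathcal O(c_0)$. For small $c_0$, the revenue stays uniformly strongly concave with an interior maximizer, and
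$$\|F_\omega(p,u)-F_\omega(p,u')\|\ge\|u-u'\|/16 .$$
So Assumptions 3 and 4 hold. We check the three conditions of Lemma 4.

- (i) The revenue gradient at $(p^j,u^j)$ is $\omega_jc_0\delta\,p_1^j\,\mathbf e_1$. Strong concavity and smoothness give the required displacement of the optimal price.
- (ii) At a point $(p,u^j)$, at most one bump $i$ is nonzero. Its center is the one nearest to $p-\iota Eu^j$, so $\|p-\iota Eu^j-y^i\|\le\|p-p^j\|$. Since $|\psi(y)|\le\|y\|$, condition (ii) holds with $\zeta=0$.
- (iii) $T\delta^4\le M^n=J$.

Lemma 4 gives regret $\Omega(T\delta^2)=\Omega\big(T^{\frac{n+2k-2}{n+4k-4}}\big)$.

For $m=1$, the choice $\iota=0$ gives separable demand. The choice $\iota=1$ gives a decreasing function of $p-u$ with values in $[0.1,0.9]$. This is a valuation model, and (6) applies to it with binary purchases. The function $F^0$ has both forms. This completes the proof of Theorem 5. ∎
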